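\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\CN}{\mathbb{C}^N}
\newcommand{\CNN}{\mathbb{C}^{N\times N}}
\newcommand{\phase}{\mathrm{phase}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{A Short Proof of Exact Bispectrum Inversion\\
by Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task of recovering the Fourier phases of a signal from its
bispectrum by convex optimization. Bendory, Boumal, Ma, Zhao and Singer
introduced a semidefinite program (SDP) for this task and proved that it is
exact on noiseless data. Their proof reduces the question to a statement on
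circulant matrices, which is then settled by Fourier analysis. We give a
proof of a few lines that needs neither step. It rests on one observation: a
positive semidefinite matrix with a zero on its diagonal has a zero row.
Applied to the slack matrix of the SDP, this turns the fit to the data into
the classical frequency marching recursion. The proof covers real and
complex signals and uses just $N-2$ of the $N^2$ bispectrum entries. It also
shows that the error of the SDP is at most proportional to the error in the
data.
\end{abstract}

\section{Introduction} \label{sec:intro}

We study how to compute a signal $x$ of length $N$ from its
\emph{bispectrum},
\begin{equation} \label{eq:bispec}
B_x[k_1,k_2] = y[k_1]\overline{y[k_2]}y[k_2-k_1],
\end{equation}
where $y$ is the discrete Fourier transform (DFT) of $x$. One motivation is
multireference alignment (MRA), in which $x$ is observed many times, each
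time with noise and an unknown circular shift. Shifts leave $B_x$ unchanged,
so it can be estimated without aligning the observations. The power spectrum
supplies the magnitudes of $y$, and the remaining task is to extract the
phases of $y$ from the bispectrum~\cite{BBMZS}.

Methods for this task come in two kinds. Those of the first kind, known as
\emph{frequency marching} (FM), compute each phase from phases that were
found before it~\cite{Giannakis,SG}. A single row of $B_x$ is enough to run
such a recursion; see for instance~\cite[Appendix~A]{BBMZS}
and~\cite{selective}. Methods of the second kind fit all phases at once.
They include non-convex optimization and semidefinite programming
(SDP)~\cite{BBMZS}, as well as a spectral algorithm~\cite{CZZ}.

Our subject is the theorem of Bendory, Boumal, Ma, Zhao and Singer that
their SDP is exact~\cite[Theorem~IV.3]{BBMZS}. The only proof we know of is
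the original one, in Appendices~E and~F of that paper. It rewrites the
semidefinite constraint by a Schur complement, conjugates by the true phases
to expose a circulant matrix, and diagonalizes that matrix. It concludes
with a lemma~\cite[Lemma~IV.2]{BBMZS}: a vector $u$ with $u[0]=u[1]=1$ and
non-negative DFT is constant. The reduction to a circulant matrix draws on
the whole bispectrum.

In this note, we bypass that reduction by showing that the SDP has FM built
into it. The SDP fixes the phase of the first frequency, and this forces one
row of the matrix variable to be unrelaxed at \emph{every} feasible point.
That row is the one FM needs, so exactness follows by induction on the
frequency. Table~\ref{tab:compare} compares the two proofs.

\begin{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
Proof & Ingredients & Entries used \\ \hline
\cite{BBMZS} & Schur complement & $N^2$ \\
 & Conjugation to circulant form & \\
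 & Spectrum of circulant matrices & \\
 & Lemma on non-negative DFTs & \\ \hline
This note & Sign of a $2\times 2$ minor & $N-2$ \\
 & Induction on the frequency & \\ \hline
\end{tabular}
\caption{Two proofs that the SDP has a unique solution.}
\label{tab:compare}
\end{table}

Both of our ingredients are old. The recursion is that
of~\cite{Giannakis,SG}. Minors of size two were used to analyze convex
relaxations for phase retrieval in~\cite{JOH}. More broadly, stable recovery
by an SDP has been derived from the way information propagates along a graph
in interferometry~\cite{DJ} and in rank-one matrix completion~\cite{CD}. We
also mention that the lemma of~\cite{BBMZS} follows from a classical
inequality of Cauchy--Schwarz type for positive-definite
functions~\cite[\S1.4]{Rudin}, although that route still requires the
circulant reduction. What appears to be new is the link between this SDP and
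FM, together with its consequences. None of the cited results is used in our
proofs.

The rest of the note proceeds as follows. Section~\ref{sec:sdp} recalls the
SDP and the known theorem. Section~\ref{sec:exact} contains the complete new
proof. Section~\ref{sec:noise} applies the same idea to noisy data, and
Section~\ref{sec:conclusion} concludes.

Our notation follows~\cite{BBMZS}. We take $N\geq2$, and indices start at
zero and are read modulo $N$. For a complex number $a\neq 0$ we write
$\tilde a=\phase(a)=a/|a|$, and we set $\phase(0)=0$. Phases and conjugates
$\overline{a}$ of arrays are taken entry by entry. The symbols $z^*$,
$\circ$ and $\|\cdot\|_\F$ stand for the conjugate transpose, the entry-wise
product and the Frobenius norm. The Hermitian $N\times N$ matrices form the
set $\mathcal{H}^N$, and $Z\succeq Z'$ means that $Z-Z'$ is positive
semidefinite. Finally, $T(z)[k_1,k_2]=z[k_2-k_1]$.

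\section{Semidefinite Programming Relaxation} \label{sec:sdp}

From here on, $x$ is a signal in $\RN$ or $\CN$ whose DFT has no zero entry,
so that $|\tilde y[k]|=1$ for all $k$. Taking phases in~\eqref{eq:bispec}
gives $\tilde B_x=\tilde y\tilde y^*\circ T(\tilde y)$ or, equivalently,
\begin{equation} \label{eq:relation}
\tilde B_x\circ\overline{T(\tilde y)} = \tilde y\tilde y^*.
\end{equation}
The SDP of~\cite{BBMZS} fits this relation in the least-squares sense, with
a vector $z$ in place of $\tilde y$ and a matrix $Z$ in place of
$\tilde y\tilde y^*$. Its inputs are a data matrix $\tilde B$, a matrix $W$
of non-negative weights, and the two phases $\tilde y[0]$ and $\tilde y[1]$:
\begin{equation} \label{eq:sdp}
\begin{split}
\min_{Z\in\mathcal{H}^N,\,z\in\CN}\quad
 &\left\|W\circ\left(\tilde B\circ\overline{T(z)}-Z\right)\right\|_\F^2\\
\textrm{subject to}\quad & Z\succeq zz^*,\quad \diag(Z)=1,\\
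 & z[0]=\tilde y[0],\quad z[1]=\tilde y[1],\\
\textrm{(for real $x$)}\quad & z[k]=\overline{z[-k]},\ \forall k.
\end{split}
\end{equation}

Theorem~IV.3 of~\cite{BBMZS} asserts that, if $x$ is real, all weights are
positive and the optimal value is zero, then
$(Z,z)=(\tilde y\tilde y^*,\tilde y)$ is the only solution
of~\eqref{eq:sdp}. The data there satisfy $\tilde B=\tilde B_x$: this
relation opens Section~IV-B of~\cite{BBMZS} and is used in the proof. It is
also necessary for the conclusion, as we verify in
Proposition~\ref{prop:zero}, which treats an optimal value of zero for
general data.

\section{Exact Recovery via Frequency Marching} \label{sec:exact}

The relaxation consists in allowing the slack $Z-zz^*$ to be nonzero. Our
starting point is that there is no slack in a row where $z$ has unit
modulus.

\begin{lem} \label{lem:row}
If $Z\succeq zz^*$, $\diag(Z)=1$ and $|z[j]|=1$, then
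$Z[j,k]=z[j]\overline{z[k]}$ for all $k$.
\end{lem}
\begin{proof}
The matrix $E=Z-zz^*$ is positive semidefinite and $E[j,j]=0$. Hence
$|E[j,k]|^2\leq E[j,j]E[k,k]=0$.
\end{proof}

The constraint $z[1]=\tilde y[1]$ makes the lemma applicable to row $j=1$,
and that row determines everything else.

\begin{thm} \label{th:main}
Let $x$ be a real or complex signal with non-vanishing DFT, and let
$\tilde B=\tilde B_x$. If $W[1,k]>0$ for $k=2,\ldots,N-1$,
then~\eqref{eq:sdp} has optimal value zero, and its unique solution is
$z=\tilde y$, $Z=zz^*$.
\end{thm}
\begin{proof}
The pair $(\tilde y\tilde y^*,\tilde y)$ is feasible and has cost zero
by~\eqref{eq:relation}. Thus any solution $(Z,z)$ has cost zero. Combining
this with Lemma~\ref{lem:row}, for $k=2,\ldots,N-1$ we get
\begin{equation} \label{eq:march}
\tilde B[1,k]\,\overline{z[k-1]} = Z[1,k] = \tilde y[1]\,\overline{z[k]}.
\end{equation}
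If $z[k-1]=\tilde y[k-1]$, the left side equals
$\tilde y[1]\overline{\tilde y[k]}$ by~\eqref{eq:relation}, so that
$z[k]=\tilde y[k]$. As $z[0]$ and $z[1]$ are correct by constraint,
induction gives $z=\tilde y$. Now Lemma~\ref{lem:row} applies to every row,
and $Z=zz^*$.
\end{proof}

For real $x$ and positive $W$, this is the theorem of~\cite{BBMZS}.
Equation~\eqref{eq:march} is the FM recursion along one row of the
bispectrum.

We end the section by noting that, for complex signals, fewer than $N-2$
positive weights never suffice. Indeed, attach to each positive weight
$W[k_1,k_2]$ the linear equation
\[
\theta[k_1]-\theta[k_2]+\theta[k_2-k_1]=0.
\]
Fewer than $N-2$ such equations have a common nonzero solution
$\theta\in\RN$ with $\theta[0]=\theta[1]=0$. For every real $t$, the choice
$z[k]=\tilde y[k]e^{it\theta[k]}$, $Z=zz^*$ is then feasible and has cost
zero.

\section{Analysis in the Presence of Noise} \label{sec:noise}

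This section is not needed for Theorem~\ref{th:main}. Since
Lemma~\ref{lem:row} does not involve the data, it remains available when
$\tilde B$ is only an estimate of $\tilde B_x$. We record two consequences.

The first is that the optimal value vanishes only if $\tilde B$ is itself a
normalized bispectrum, in which case the SDP inverts it. The proof is in
Appendix~\ref{sec:proof_zero}.

\begin{proposition} \label{prop:zero}
Suppose that the entries of $\tilde B$ have modulus at most one, all weights
are positive, and~\eqref{eq:sdp} attains the value zero. Then its solution
$(Z,z)$ is unique, all entries of $z$ have modulus one, $Z=zz^*$ and
$\tilde B=zz^*\circ T(z)$. Moreover, $z=\tilde y$ if and only if
$\tilde B=\tilde B_x$.
\end{proposition}

The second is an error bound that holds at all noise levels. The idea is
that the error can change from one frequency to the next only by the
residual in~\eqref{eq:march}, and optimality keeps these residuals small.
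See Appendix~\ref{sec:proof_stable} for the proof.

\begin{proposition}[Stability of the SDP] \label{prop:stable}
Let $\tilde B\in\CNN$ be arbitrary, suppose that $W[1,k]>0$ for all $k$, and
set $\kappa=\big(\sum_{k=0}^{N-1}W[1,k]^{-2}\big)^{1/2}$. Every solution
$(Z,z)$ of~\eqref{eq:sdp} obeys
\[
\|z-\tilde y\|_\infty\leq\kappa\,\|W\circ(\tilde B-\tilde B_x)\|_\F .
\]
The rounded estimate $\phase(z)$ obeys the same bound with $2\kappa$ in
place of $\kappa$.
\end{proposition}

With unit weights, $\kappa=\sqrt N$ whatever the signal.

\section{Conclusions and Perspective} \label{sec:conclusion}

The SDP for bispectrum inversion is exact for the same reason as frequency
marching. In~\cite{BBMZS}, the constraint $z[1]=\tilde y[1]$ was introduced
to break the shift symmetry. We have seen that it also removes the slack
from one row of the relaxation, and that this row alone yields both
uniqueness and stability.

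Two questions remain. Like the original theorem,
Proposition~\ref{prop:stable} takes $\tilde y[0]$ and $\tilde y[1]$ to be
exact, whereas in MRA they too are estimated. In addition, the bound is a
worst-case one and draws on a single row. It would be interesting to
quantify how much the SDP gains from the other rows when the noise is
random.

\appendix

\subsection{Proof of Proposition~\ref{prop:zero}} \label{sec:proof_zero}

Let $(Z,z)$ be a solution. Its cost is zero and the weights are positive, so
$Z=\tilde B\circ\overline{T(z)}$. With Lemma~\ref{lem:row}, this
gives~\eqref{eq:march} for every $k$ modulo $N$. These equations determine
$z$ from $z[1]$, and $z$ determines $Z$, which proves uniqueness.

They also give $|z[k]|\leq|z[k-1]|$ for every $k$ modulo $N$. Going once
around the cycle, we find that all moduli equal $|z[1]|=1$.
Lemma~\ref{lem:row} then yields $Z=zz^*$. Multiplying the identity
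$\tilde B\circ\overline{T(z)}=zz^*$ entry-wise by $T(z)$, we obtain
$\tilde B=zz^*\circ T(z)$. In particular, $z=\tilde y$ implies
$\tilde B=\tilde B_x$. The converse is Theorem~\ref{th:main}.

\subsection{Proof of Proposition~\ref{prop:stable}} \label{sec:proof_stable}

Let $\delta=\|W\circ(\tilde B-\tilde B_x)\|_\F$. By~\eqref{eq:relation}, the
feasible pair $(\tilde y\tilde y^*,\tilde y)$ has cost $\delta^2$, so the
cost of $(Z,z)$ is at most $\delta^2$. Consider the residual with respect to
the noiseless data,
\begin{align*}
S &:= \tilde B_x\circ\overline{T(z)}-Z\\
  &= \left(\tilde B\circ\overline{T(z)}-Z\right)
     -(\tilde B-\tilde B_x)\circ\overline{T(z)}.
\end{align*}
Feasibility implies $|z[k]|^2\leq Z[k,k]=1$ for all $k$, so the triangle
inequality gives $\|W\circ S\|_\F\leq2\delta$.

Put $v=\tilde y\circ\overline{z}$, so that $v[1]=1$ and
$|z[j]-\tilde y[j]|=|v[j]-v[1]|$ for all $j$. By Lemma~\ref{lem:row}, for
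every $k$ modulo $N$,
\begin{align*}
S[1,k] &= \tilde y[1]\,\overline{\tilde y[k]}\,\tilde y[k-1]\,
          \overline{z[k-1]}-\tilde y[1]\,\overline{z[k]}\\
       &= \tilde y[1]\,\overline{\tilde y[k]}\,\big(v[k-1]-v[k]\big).
\end{align*}
There is no error at index $1$. Any other index $j$, together with $1$,
splits the cycle of indices into two arcs. Applying the triangle inequality
along each arc and adding the results, we get
\begin{align*}
2\,|z[j]-\tilde y[j]|
 &\leq\sum_{k=0}^{N-1}|v[k]-v[k-1]| = \sum_{k=0}^{N-1}|S[1,k]|\\
 &\leq\kappa\,\|W\circ S\|_\F\leq2\kappa\delta,
\end{align*}
where the second line uses the Cauchy--Schwarz inequality. This is the first
claim.

For the second, it suffices to check that $|\phase(a)-b|\leq2|a-b|$ whenever
$|b|=1$. This is immediate if $a=0$. Otherwise, it follows from
$|\phase(a)-a|=\big||b|-|a|\big|\leq|a-b|$ and the triangle inequality.

\end{document}
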